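# Limits of stable heuristics for random deterministic concurrent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the computation of one stationary policy for $K$ concurrent Markov decision processes (MDPs) with independent, uniformly random deterministic transitions and rewards. The horizon $H=(1-\gamma)^{-1}$ is a large constant, the number $N$ of states tends to infinity, and the weights and initial probabilities are at most three times uniform. For $K$ up to a small multiple of $H^2$, the best common policy is, in expectation, almost as good as separate optimal policies for the scenarios. Above a large multiple of $H^2$, no stationary policy is substantially better than one that ignores the instance. For stable algorithms, which change $o(N)$ actions on average when one transition is resampled, the critical exponent is one instead of two. A stable linear-time algorithm is almost optimal for $K$ up to a small multiple of $H$. For $K\ge H^{1+\delta}$, no stable algorithm substantially improves on ignoring the instance. This lower bound covers polynomial algorithms of degree $o(N)$ and local policy improvement with truncated evaluation and $o(\log N)$ sweeps.

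**Keywords** Markov decision processes · Multi-scenario optimization · Average-case analysis · Local search · Lower bounds

## 1 Introduction

A set of concurrent MDPs describes a system that follows one of $K$ scenarios. The scenarios share their states and actions, and a controller must fix a policy without knowing which one occurs. The objective is a weighted sum of the expected discounted rewards.

Buchholz and Scheftelowitsch (2019) introduced this problem for stationary policies and showed that it is NP-hard. Their experiments give a more favorable picture. On random instances, local search usually finds almost optimal policies, and linear programming bounds lie close to the optimum. Random deterministic instances are harder for exact solvers, but the heuristics still do well. All these experiments use at most ten scenarios.

In this paper, we ask how far these observations extend on random deterministic instances. The answer depends on how $K$ compares with the horizon $H=(1-\gamma)^{-1}$. The simplest upper bound remains almost tight up to order $H^2$ scenarios, whereas a broad class of heuristics breaks down at about $H$ scenarios. In between, excellent policies exist, and the heuristics obtain almost none of the available improvement.

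### 1.1 Related work

**Concurrent MDPs** The model also appears under the names multi-model MDP (Steimle et al. 2021) and multiple-environment MDP (Raskin and Sankur 2014). Solution methods include branch-and-bound (Ahluwalia et al. 2021) and, for finite horizons, coordinate ascent (Su and Petrik 2023). The negative results known to us use specially constructed instances. This applies to the NP-hardness proofs, to the hardness of approximation in Brown (2022), and to the suboptimal local optima of a robust variant in Li (2025). For single deterministic models with perturbed rewards, Loff and Skomra (2024) give a smoothed analysis. We know of no earlier threshold or algorithmic lower bound for random concurrent MDPs.

**Stable algorithms** Lower bounds from the geometry of good solutions originate in the overlap gap method of Gamarnik and Sudan (2017). It was extended to several solutions by Rahman and Virág (2017) and to correlated instances by Chen et al. (2019). Gamarnik et al. (2022) used it to obtain a wide gap for the binary perceptron.

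We use trees of solutions, as in the branching overlap gap of Huang and Sellke (2025a). From Huang and Sellke (2025b), who first proved such bounds up to degree $o(N)$, we take the idea of conditioning on an earlier output. A rejection argument replaces their correlation inequality. Our notion of stability is a variant of average sensitivity (Varma and Yoshida 2021).

**Random mappings** Our basic counting lemma is a method-of-types estimate, in the spirit of Bordenave and Caputo (2015). For several policies it leads to a recombination operator of the kind studied by Rabani et al. (1998). The exponent two agrees with the probability $\exp(-\Theta(N/H^2))$ that a random tree has small height $H$ (Flajolet et al. 1993). The existence proof combines a second moment with concentration, following Frieze (1990). The algorithm lays out chains that other trajectories run into, an idea familiar from Hellman (1980).

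### 1.2 Contribution of the paper

Normalize gains to $[0,1]$. A policy that ignores the instance has expected gain $1/2$. Optimizing each scenario separately gives asymptotically at most a constant $\lambda\ge M/(M+1)$, where $M$ is the number of actions. For the model of Sect. 2, large fixed $H$ and $N\to\infty$, we determine the following expected gains up to any prescribed error.

| Number of scenarios | Best stationary policy | Best stable algorithm |
|---|---|---|
| $K\le cH$ | $\lambda$ | $\lambda$ |
| $H^{1+\delta}\le K\le cH^2$ | $\lambda$ | $1/2$ |
| $K\ge CH^2$ | $1/2$ | $1/2$ |

Since $\delta>0$ is arbitrary, both critical exponents are sharp. We also show that, in the middle range, the good pure policies form only small clusters under single-state changes.

The lower bound is unconditional, but it concerns stable algorithms only. Such bounds need not extend to all polynomial-time algorithms (Li and Schramm 2025). Section 6 states which forms of local search are covered.

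### 1.3 Structure of the work

Section 2 contains the model and the main theorems. Section 3 develops the counting estimates, and Sect. 4 derives the lower bound. Good policies are constructed in Sect. 5. Section 6 gives examples of stable algorithms, and Sect. 7 concludes. Two longer proofs are in the appendices.

### 1.4 Notation

The parameters $M,K,H$ are fixed as $N\to\infty$. An event holds *with high probability* (whp) if its probability tends to one. For pure policies, $d(\pi,\pi')$ is the fraction of states in which they differ. Logarithms are natural unless a base is shown.

We write $\mathrm{KL}(\nu\|\nu')=\sum_x\nu(x)\log(\nu(x)/\nu'(x))$ and $h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. The inequality $\log t\le t-1$ gives
$$x\log(x/x')\ge(\sqrt x-\sqrt{x'})^2+x-x'. \tag{1}$$
In particular, $h^2\le\mathrm{KL}$ for probability vectors.

## 2 Basic problem

The states are $\mathcal S=\{1,\dots,N\}$, there are $M\ge2$ actions, and $\gamma=1-1/H$. In scenario $k$, action $a$ moves state $s$ to $f_k(s,a)$, and state $s$ has reward $r_k(s)$. The $KMN$ entries of the *array* $f$ are uniform on $\mathcal S$, and the rewards are uniform on $[0,1]$. All these variables are independent.

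The initial distribution $\boldsymbol\alpha$ and the weight vector $\boldsymbol w$ are given probability vectors with
$$\boldsymbol\alpha(s)\le3/N,\qquad \boldsymbol w(k)\le3/K. \tag{2}$$
Up to scaling of the rewards, this is the deterministic benchmark of Buchholz and Scheftelowitsch (2019, Sect. 5.2) with uniform successors. They draw $\boldsymbol\alpha$ and $\boldsymbol w$ by normalizing uniform variables. By Hoeffding's inequality, such vectors satisfy (2) with probability at least $1-\mathrm e^{-N/18}-\mathrm e^{-K/18}$.

For a stationary, possibly randomized policy $\pi$, the normalized value and gain are
$$v_k^\pi(s)=(1-\gamma)\,\mathbb E^\pi_{k,s}\sum_{t\ge0}\gamma^tr_k(X_t),\qquad G_k^\pi=\sum_s\boldsymbol\alpha(s)v_k^\pi(s),\qquad G^\pi=\sum_k\boldsymbol w(k)G_k^\pi .$$
Let $G^*=\max_\pi G^\pi$. Separate optimization gives the upper bound $G^U=\sum_k\boldsymbol w(k)\max_\pi G_k^\pi$, which corresponds to relaxation (20) of Buchholz and Scheftelowitsch (2019).

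Put independent uniform rewards on the nodes of the complete $M$-ary tree with levels $0,\dots,\ell-1$. Let $\ell\lambda_\ell$ be the expected maximal reward of a path from the root to a leaf, and set $\lambda=\sup_\ell\lambda_\ell$. Moving greedily to the best child shows that $\lambda\ge M/(M+1)$. We will see that $\mathbb EG^U\le\lambda+o(1)$.

**Definition 1** An *algorithm* is a measurable map from $(f,\xi)$ to a stationary policy $\pi(f)$. Here $\xi$ consists of the rewards and a random seed and is independent of $f$. Let $f^e$ result from $f$ by resampling a uniformly chosen entry $e$. The *sensitivity* of the algorithm is
$$\mathbb E\sum_s\tfrac12\|\pi_s(f)-\pi_s(f^e)\|_1,$$
where $\pi_s$ is the action distribution in state $s$. The algorithm is *stable* if its sensitivity is $o(N)$.

The sensitivity never exceeds $N$. Stability restricts neither the running time nor the dependence on the rewards.

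**Theorem 1** *Let $M\ge2$ and $\varepsilon,\delta\in(0,1)$. There are $c,C>0$, depending only on $M$ and $\varepsilon$, and $H_0=H_0(M,\varepsilon,\delta)$ such that the following holds in the above model for all fixed $H\ge H_0$ and $K\ge1$.*

(a) *If $K\le cH$, an algorithm with $O(N)$ operations and bounded sensitivity computes a pure policy $\pi$ with $\mathbb EG^\pi\ge\lambda-\varepsilon-o(1)$.*

(b) *If $K\le cH^2$, then $\mathbb E\max_{\pi\text{ pure}}G^\pi\ge\lambda-\varepsilon-o(1)$.*

(c) *If $K\ge H^{1+\delta}$, the output $\pi$ of every stable algorithm satisfies $G^\pi\le\frac12+\varepsilon$ whp.*

(d) *If $K\ge CH^2$, then $G^*\le\frac12+\varepsilon$ whp.*

**Theorem 2** *In the setting of Theorem 1, $H_0$ can be chosen so that the following also holds whp. If two pure policies are joined by single-state changes through pure policies that all have gain at least $\frac12+\varepsilon$, then their distance is at most $H^{1+\delta}/K$.*

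## 3 Mathematical structure of random instances

Let $\bar r_k=N^{-1}\sum_sr_k(s)$. For a pure policy define the *dispersion*
$$\Theta(f,\pi)=\frac1{KN}\sum_{k,s}\bigl(v_k^\pi(s)-\bar r_k\bigr)^2 .$$
By (2) and the Cauchy–Schwarz inequality,
$$G^\pi\le\max_k\bar r_k+3\sqrt{\Theta(f,\pi)}. \tag{3}$$
The first term tends to $1/2$ in probability. To bound gains from above, it therefore suffices to bound dispersions.

### 3.1 The transition graph

Let $f^0,\dots,f^B$ be a fixed number of independent arrays. Let $\Gamma$ be the multigraph of all their transitions, so that each state has $\Delta=(B+1)KM$ outgoing edges. Distances and connectivity ignore directions. Counting spanning trees shows that the expected number of connected sets of $n$ states is at most
$$\binom Nn n^{n-2}(2\Delta/N)^{n-1}\le N(2\mathrm e\Delta)^n. \tag{4}$$
Requiring one further edge inside the set multiplies this bound by at most $\Delta n^2/N$.

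**Lemma 1**

(i) *Round a stationary policy $\pi$ to a pure policy $\hat\pi$ by drawing one action independently in each state. Then $\sup_\pi|\mathbb E_{\hat\pi}G^{\hat\pi}-G^\pi|\to0$ in probability.*

(ii) *Let $\zeta_N\to0$. Consider arrays $f,f'$ that take each entry from one of $f^0,\dots,f^B$ and differ in at most $\zeta_NN$ entries, and pure policies with $d(\pi,\pi')\le\zeta_N$. The maximum of $|\Theta(f,\pi)-\Theta(f',\pi')|$ over all these choices tends to zero in probability.*

(iii) $\mathbb EG^U\le\lambda+o(1)$.

*Proof* (i) Fix $T$. A walk that revisits a state within $T$ steps yields a connected set of at most $T$ states that spans at least as many edges. The expected number of starting states of such walks is $O(1)$. From all other states, the first $T$ states of the trajectory have the same law under $\pi$ and under the random $\hat\pi$. The values then differ by at most $\gamma^T$. Let $T\to\infty$.

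(ii) Let $X$ be the set of states where an entry or an action differs, so $|X|\le2\zeta_NN$. At distance more than $T$ from $X$, the values differ by at most $\gamma^T$. Let $b(s)$ be the size of the ball of radius $T$ around $s$ in $\Gamma$. By (4), $\mathbb E\sum_sb(s)^2=O(N)$. At most $(|X|\sum_sb(s)^2)^{1/2}$ states lie within distance $T$ of $X$, and this is $o(N)$ in probability, uniformly in $X$. Again let $T\to\infty$.

(iii) If $S_\ell$ is the expected sum of the first $\ell$ rewards under $\pi$, then $v_k^\pi(s)=(1-\gamma)^2\sum_{\ell\ge1}\gamma^{\ell-1}S_\ell$. Bound $S_\ell$ by the best reward of a walk from $s$. For fixed $\ell$, these walks form a complete tree with probability $1-O(1/N)$, so the expected maximum tends to $\ell\lambda_\ell\le\ell\lambda$. The claim follows by dominated convergence, since $(1-\gamma)^2\sum_\ell\ell\gamma^{\ell-1}=1$. □

### 3.2 Consistent labelings

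Suppose that each state $s$ has a finite set $E_s$ of entries, and that all their values $f(e)$ are independent and uniform on $\mathcal S$. Fix a finite set $\Sigma$ and maps $F_s:\Sigma^{E_s}\to\Sigma$. A labeling $L:\mathcal S\to\Sigma$ is *consistent* if
$$L(s)=F_s\bigl((L(f(e)))_{e\in E_s}\bigr)\quad\text{for all }s.$$
For a distribution $\nu$ on $\Sigma$, let $\nu_s$ be the law of $F_s$ when its arguments are independent with law $\nu$. Put $\nu'=N^{-1}\sum_s\nu_s$.

**Lemma 2** *A consistent labeling with empirical distribution $\nu$ exists with probability at most $\exp(-N\,\mathrm{KL}(\nu\|\nu'))$.*

*Proof* A fixed $L$ with empirical distribution $\nu$ is consistent with probability $\prod_s\nu_s(L(s))$. This vanishes if the divergence $I$ is infinite. Otherwise let $g=\nu/\nu'$ on the support of $\nu$ and $g=0$ elsewhere. Then $\prod_sg(L(s))=\mathrm e^{NI}$, so the sum of the probabilities over all such $L$ is at most
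$$\mathrm e^{-NI}\prod_s\sum_x\nu_s(x)g(x).$$
The factors of the product have arithmetic mean one, so the product is at most one. □

### 3.3 A joint bound for several policies

Fix the rewards and an order of the entries, and let $f^0,f^1$ be independent arrays. *Hybrid* $j$ takes its first $j$ entries from $f^1$ and the rest from $f^0$. A *replica* consists of a hybrid index and a pure policy.

Consider $m$ fixed replicas with distinct policies $\pi_1,\dots,\pi_m$ and dispersions $\Theta_1,\dots,\Theta_m$. Their *energy* is
$$\mathcal E=\max_i\frac1m\Bigl(H+\sum_{j\ne i}\frac1{d(\pi_i,\pi_j)}\Bigr)\ge1 .$$
It is small if the policies are numerous and well spread.

We apply Lemma 2 to a rounded Bellman equation in one scenario, whose index we omit. Let $Q=\lceil4H^2\rceil$, and let $\varphi_s(x)$ be $(1-\gamma)r(s)+\gamma x$ rounded down to a multiple of $1/Q$. Take $\Sigma=\{0,1/Q,\dots,1\}^m$. Let $E_s$ consist of the $2M$ entries of $f^0$ and $f^1$ at $s$, and let $e_i(s)\in E_s$ be the one used by replica $i$. The consistency condition is
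$$L_i(s)=\varphi_s\bigl(L_i(f(e_i(s)))\bigr),\qquad i=1,\dots,m. \tag{5}$$
Monotone iteration from zero gives a solution. Each $L_i$ differs from the value vector of replica $i$ by at most $H/Q\le1/(4H)$. For $x\in\Sigma$ put
$$W_i(x)=(x_i-\bar r)^2,\qquad \Phi_0=\frac1m\sum_iW_i .$$

**Lemma 3** *For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that every distribution $\nu$ on $\Sigma$ satisfies*
$$\mathbb E_\nu\Phi_0\le\frac1H+C_\eta\sqrt{\mathcal EH^{1+\eta}\,\mathrm{KL}(\nu\|\nu')} .$$
*For $m=1$, also $\mathbb E_\nu\Phi_0\le1/H+2H\sqrt{\mathrm{KL}(\nu\|\nu')}$.*

The proof is in Appendix A. Informally, constant dispersion costs a divergence of order at least $H^{-2}$ for one policy, but almost $H^{-1}$ for a family of small energy.

The scenarios are independent, and each has at most $(N+1)^{|\Sigma|}$ empirical distributions. By Lemma 2, the $K$ divergences of the solutions of (5) sum to at most $t$, except with probability
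$$(N+1)^{K|\Sigma|}\mathrm e^{-tN}. \tag{6}$$
Outside this event, Lemma 3 and concavity of the square root give
$$\frac1m\sum_i\Theta_i\le\frac2H+C_\eta\sqrt{\mathcal EH^{1+\eta}t/K}. \tag{7}$$
For $m=1$ they give $\Theta_1\le2/H+2H\sqrt{t/K}$.

*Proof of Theorem 1(d)* Take $m=1$ and $t=\log(2M)$, and sum (6) over the $M^N$ pure policies. Whp, all of them have dispersion at most $2/H+2H\sqrt{\log(2M)/K}$. Now use (3) and Lemma 1(i), with $C$ and $H_0$ large. □

## 4 Limits of stable algorithms

### 4.1 Paths of good policies

A *path* is a finite sequence of replicas whose consecutive policies differ in at most one state. If its policies are $\pi_0,\pi_1,\dots$, its *width* is
$$D=\max\Bigl\{1/H,\ \max_td(\pi_0,\pi_t)\Bigr\}.$$

**Lemma 4** *Fix $\eta\in(0,1)$, the rewards and a pure policy $\sigma$. Whp, uniformly in the rewards and $\sigma$, every path contains a replica with*
$$\Theta\le\frac2H+C\sqrt{\frac{H^{1+\eta}}K\cdot\frac{D+d(\sigma,\pi_0)}D},$$
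*where $C$ depends only on $M$ and $\eta$.*

*Proof* We extract from the path a family of replicas that has small energy and a short description. Put $\eta'=\eta/3$ and $\beta=2^{-1/(1-\eta')}<1/2$, so that $2\beta=\beta^{\eta'}$. Let $J\ge0$ be the least integer with $\beta^JD\le1/H$. Then
$$2^J\le2H,\qquad(2\beta)^{-J}\le(H/\beta)^{\eta'}.$$

If $J=0$, select only the first replica. Otherwise set $n_0=DN$ and $n_{j+1}=\lfloor\beta n_j\rfloor$. For large $N$ we have $n_j\ge\beta^jDN/2$ for all $j\le J$. In the following construction, distances count states. A *$j$-segment* is a consecutive part of the path that ends when it first reaches distance $n_j$ from its own first policy. The path begins with a $0$-segment.

For $j<J$, a $j$-segment with first policy $\pi$ contains two $(j+1)$-segments. The first starts at $\pi$. The second starts at the last time the distance from $\pi$ equals $n_j-n_{j+1}$. It exists because the end of the $j$-segment is at distance at least $n_{j+1}$ from that point. The first stays within distance $n_{j+1}$ of $\pi$, and the second stays at distance at least $n_j-n_{j+1}$. They are therefore at least $(1-2\beta)n_j$ apart.

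Split recursively, and select the first replicas of the $m=2^J$ final segments. A selected replica is separated at level $j$ from $2^{J-j-1}$ others. Also $H/m\le(2\beta)^{-J}/D$. Hence, including the case $J=0$,
$$\mathcal E\le\frac{(2\beta)^{-J}}D+\sum_{j<J}\frac{(2\beta)^{-j}}{(1-2\beta)D}\le\frac{C'H^{\eta'}}D, \tag{8}$$
where $C'$ depends only on $\eta$.

We count the possible selections for given $D$ and $d_0=d(\sigma,\pi_0)$. A ball of radius $u\ge1/H$ in the metric $d$ contains at most $(\mathrm eMH)^{uN}$ policies. Thus $\pi_0$ has at most $(\mathrm eMH)^{(d_0+D)N}$ possibilities. At level $j<J$ we choose $2^j$ new policies, each within $\beta^jD$ of a known one. All levels together give at most $(\mathrm eMH)^{DN/(1-2\beta)}$ choices. The hybrid indices, $D$ and $d_0$ contribute a factor polynomial in $N$.

Apply (6) to all selections that satisfy (8), with
$$t=\Bigl(2+\frac1{1-2\beta}\Bigr)(d_0+D)\log(\mathrm eMH).$$
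The total failure probability is at most $N^{O(1)}\mathrm e^{-N/H}$. The claim follows from (7) with $\eta'$ in place of $\eta$, from (8), and from $\log(\mathrm eMH)=O(H^{\eta'})$. □

*Proof of Theorem 2* By (3), whp every pure policy with gain at least $1/2+\varepsilon$ has dispersion at least $\varepsilon^2/10$. Apply Lemma 4 with $\eta=\delta/2$, any $\sigma$, and paths that use only hybrid $0$. Since $D+d(\sigma,\pi_0)\le2$, a path of such policies has $D=O(\varepsilon^{-4}H^{1+\delta/2}/K)$ once $2/H\le\varepsilon^2/20$. This is at most $H^{1+\delta}/K$ for large $H$. □

### 4.2 Proof of Theorem 1(c)

Suppose that, along a sequence of values of $N$, a stable algorithm exceeds $1/2+\varepsilon$ with probability bounded away from zero.

Round its output by inverting the distribution functions at independent uniform variables, which we add to $\xi$. This multiplies the sensitivity by at most $M$. Since gains are at most one, Lemma 1(i) shows that the rounded gain exceeds $1/2+\varepsilon/2$ with probability bounded away from zero. We may thus assume that $\pi(f)$ is pure. Put $Y(f)=\Theta(f,\pi(f))$ and $\theta=\varepsilon^2/120$. By (3), there is $p>0$ with
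$$\mathbb P(Y(f)\ge3\theta)\ge p$$
for all large $N$ in the sequence.

By stability there is $\zeta_N\to0$ such that $d(\pi(f),\pi(f^e))\le\zeta_N$ whp. Lemma 1(ii) then gives $\mathbb E|Y(f)-Y(f^e)|\to0$. By averaging over $[2\theta,3\theta]$, we find a level $y_N$ in this interval such that the probability that exactly one of $Y(f),Y(f^e)$ is at least $y_N$ tends to zero.

Call a pair of arrays *rough* if their outputs are more than $\zeta_N$ apart, or if exactly one of their $Y$-values is at least $y_N$. This relation is symmetric, and $(f,f^e)$ is rough with probability $o(1)$.

Let $B=\lceil\log_2H\rceil+2$, and draw independent arrays $f^0,\dots,f^B$. Start from $f^0$. In phase $b=1,\dots,B$, go through the entries in order and propose to replace each by its value in $f^b$. Reject a proposal if the current and proposed arrays form a rough pair.

Given $\xi$, each step is a symmetric Markov kernel, so the current array remains uniform. Each proposed value is independent of the current array. The expected number of rejections is therefore $BKMN\cdot o(1)=o(N)$. During phase $b$, the current array differs from the corresponding hybrid of $f^{b-1},f^b$ only in entries where a rejection has occurred.

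With probability at least $p$, we have $Y\ge y_N$ initially and hence throughout. Consecutive outputs are at most $\zeta_N$ apart. Join them by shortest sequences of single-state changes, and attach the current hybrid index to each policy. Phase $b$ then yields a path from a policy $\sigma_{b-1}$ to a policy $\sigma_b$. By Lemma 1(ii), with probability at least $p-o(1)$, every replica on these $B$ paths has dispersion at least $\theta$.

The widths $D_b$ lie in $[1/H,1]$. By the choice of $B$, some $b\ge2$ satisfies $D_b\ge D_{b-1}/2$, and then
$$d(\sigma_{b-2},\sigma_{b-1})\le D_{b-1}\le2D_b .$$
For each fixed $b$, the policy $\sigma_{b-2}$ is determined by $\xi,f^0,\dots,f^{b-2}$, which are independent of $f^{b-1},f^b$. Thus Lemma 4, with $\sigma=\sigma_{b-2}$ and $\eta=\delta/2$, holds whp for all $b\ge2$ simultaneously. It yields
$$\theta\le2/H+C\sqrt{3H^{-\delta/2}},$$
which is false for $H\ge H_0(M,\varepsilon,\delta)$. □

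## 5 Computation of good policies

In this section $\varepsilon<1/10$, and $O(\cdot)$ hides constants that depend only on $M$ and $\varepsilon$. We prove parts (a) and (b) with an absolute multiple of $\varepsilon$ as the error, which suffices after rescaling.

### 5.1 Construction of tracks

Choose $\ell$ with $\lambda_\ell\ge\lambda-\varepsilon$, and assume $H\ge\ell$. Put $b=\lceil H/(\varepsilon\ell)\rceil$ and $\Lambda=b\ell$. Given a density $\rho\in(0,1)$, the following algorithm attempts to lay out $n=\lceil\rho N/\Lambda\rceil$ disjoint *tracks* of length $\Lambda$ in each scenario. To *open* a state means to read its reward and its successors in the current scenario.

**Algorithm 1** Initially no state has an action. For $k=1,\dots,K$, mark the states $1,\dots,n$ as *seen* in scenario $k$. Take each of them in turn as the first root of a track, and perform the following *block* $b$ times.

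1. Open the root and grow a tree of depth $\ell$, reading successors in breadth-first order. A non-root node is *old* if its state has already been seen in scenario $k$. Old nodes get no children. Every other node is marked as seen, and it is opened if its depth is less than $\ell$.
2. Consider the paths from the root to depth $\ell$ that contain no old node and respect all assigned actions. If there is none, abandon the track. Otherwise choose one with maximal total reward at depths $0,\dots,\ell-1$.
3. Assign the actions of this path to its first $\ell$ states. Its last state is the next root.

Let $R_k$ be the set of states on completed tracks in scenario $k$, with $\Lambda$ states per track. For $s\in R_k$, let $\hat v_k(s)$ be the normalized discounted reward from $s$ to the end of its track. Every pure policy that extends the assigned actions has $v_k^\pi(s)\ge\hat v_k(s)$.

A state outside $R_k$ is *bad* if it was opened in an abandoned track or in a block with an old node. Scenario $k$ is *successful* if $|R_k|\ge\rho N/2$, the mean of $\hat v_k$ on $R_k$ is at least $\lambda-4\varepsilon$, and at most $\varepsilon\rho N$ states are bad.

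**Lemma 5** *There is $\kappa_0=\kappa_0(M,\varepsilon)>0$ such that, if $\kappa=K\rho(1+H\rho)\le\kappa_0$ and $N$ is large, each scenario is successful with probability at least $1-\varepsilon$.*

*Proof* No state is opened twice in one scenario, so every value read is uniform and independent of the past. In each scenario $O(\rho N)$ states are seen, and in total $O(K\rho N)$ states receive actions. Call a node *taken* if its state has an action when the block begins. Given the past, a non-root node is old with probability $O(\rho)$ and taken with probability $O(K\rho)$. The latter bound also covers every root except the first, since it was a non-root node of the preceding block.

A block without old nodes has an admissible path. So does a block with one old node and no other old or taken node, because $M\ge2$. A track is therefore abandoned with probability $O(\rho)$ in its first block and $O(K\rho^2)$ in each later block. The total is $O(\kappa)$. It follows that the expected number of bad states is $O(\kappa\rho N)$.

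We may draw in advance an independent reward for each tree position in each block. The $nb$ maximal path rewards of these complete trees are independent with mean $\ell\lambda_\ell$. A block with no old or taken node collects this maximum. The first blocks lose at most $n\ell\le\varepsilon n\Lambda$. The other exceptional blocks and the abandoned tracks lose $O(\kappa n\Lambda)$ in expectation.

For small $\kappa_0$, Markov's inequality and the law of large numbers now show that, with probability at least $1-\varepsilon$, the bounds on $|R_k|$ and on the bad states hold, and the completed tracks carry total reward at least $(\lambda-3\varepsilon)n\Lambda$. On a track with rewards $x_1,\dots,x_\Lambda$, the values $\hat v_k$ sum to
$$\sum_tx_t(1-\gamma^t)\ge\sum_tx_t-H .$$
Since $H\le\varepsilon\Lambda$ and $|R_k|\le n\Lambda$, their mean on $R_k$ is at least $\lambda-4\varepsilon$. □

### 5.2 Proof of Theorem 1(a)

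Run Algorithm 1 with $\rho=3(\ell+1)/(\varepsilon^2H)$, and give action 1 to all remaining states. This takes $O(N)$ operations, and Theorem 3 below shows that the sensitivity is bounded. Since $\kappa=O(K/H)$, Lemma 5 applies when $K\le cH$.

Condition on everything the algorithm has read, and consider a successful scenario. The initial state is unopened with probability $1-O(\rho)$. From an unopened state, the trajectory *jumps* to a uniform state. If the target is neither bad nor in $R_k$, the trajectory is again at an unopened state after at most $\ell$ further steps. Indeed, an opened target of this kind lies off the chosen path in a complete tree, and the leaves below it are never opened.

Each unopened state is reached in this way from at most $\ell+1$ targets. Hence, up to an error $o(1)$, the targets of a bounded number of jumps are independent and uniform.

Consider $\lceil2/(\varepsilon\rho)\rceil$ jumps, which take at most $\varepsilon H$ steps. The probability that no target is bad or in $R_k$ is at most $\mathrm e^{-1/\varepsilon}\le\varepsilon$. The probability that a bad target comes first is at most $2\varepsilon$. Otherwise the trajectory enters $R_k$ at a uniform state, with discount at least $1-\varepsilon$. Including unsuccessful scenarios, we obtain $\mathbb EG^\pi\ge\lambda-10\varepsilon-o(1)$ for large $H$. □

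### 5.3 Proof of Theorem 1(b)

With order $H^2$ scenarios, there is room only for tracks so sparse that trajectories rarely meet them by chance. The next lemma shows that the remaining actions can steer almost all trajectories to the tracks.

**Lemma 6** *There are absolute constants $c_1,C_1>0$ with the following property. For each $\varepsilon>0$ and each integer $T\ge T_0(\varepsilon)$, there is $y\in(0,C_1T^{-7/3}]$ for which the statement below holds.*

*Let $K\le c_1T^2$ and $0.9N\le N'\le N$. Fix sets $R_k'\subseteq\mathcal S_k\subseteq\mathcal S$ with $|\mathcal S_k|=N'$ and $|R_k'|=\lfloor yN'\rfloor$, and prescribe actions for at most $N/100$ states. Let the transitions $g_k(s,a)$, $s\in\mathcal S_k\setminus R_k'$, be independent and uniform on $\mathcal S_k$. Then whp, uniformly in these choices, some pure policy extends the prescription and leads from $s$ to $R_k'$ in fewer than $T$ steps for all but $\varepsilon KN$ pairs $(k,s)$ with $s\in\mathcal S_k$.*

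The proof is in Appendix B.

Take $T=\lfloor\varepsilon H\rfloor$ and $K\le c_1T^2$, and run Algorithm 1 with $\rho=2y$. Then $\kappa=O(H^{-1/3})$. For large $H$, Lemma 5 applies and at most $N/100$ states receive actions. Condition on everything read.

Let $N_0=O(\rho N)$ be a deterministic bound on the number of opened states per scenario, and put $N'=N-N_0$. In a successful scenario, let $R_k'$ consist of the $\lfloor yN'\rfloor$ states of $R_k$ with largest $\hat v_k$. In other scenarios choose it arbitrarily. Extend $R_k'$ by unopened states to a set $\mathcal S_k$ of size $N'$.

The transitions from $\mathcal S_k\setminus R_k'$ are still independent and uniform on $\mathcal S$, and we generate them as follows. Draw $g$ as in Lemma 6. Independently draw uniform permutations $\chi_k$ of $R_k'$, extended by the identity. Each entry is independently *diverted* with probability $N_0/N$, and then takes a uniform value outside $\mathcal S_k$. Otherwise put $f_k(s,a)=\chi_k(g_k(s,a))$.

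Choose $\pi$ by applying Lemma 6 to $g$, without looking at the permutations or diversions. Suppose that $k$ is successful and that the $g$-trajectory from $s\notin R_k'$ reaches $R_k'$ within $T$ steps. With probability at least $1-TN_0/N\ge1-\varepsilon$, none of its entries is diverted. The $f$-trajectory then reaches a uniform state of $R_k'$ at the same time. The expected value at $s$ is thus at least $(1-\varepsilon)^2(\lambda-4\varepsilon)$.

By (2), the remaining pairs $(k,s)$ in successful scenarios have total weight at most $9\varepsilon+O(\rho)\le10\varepsilon$. The unsuccessful scenarios have expected weight at most $\varepsilon$. Hence the best pure policy has expected gain at least $\lambda-17\varepsilon-o(1)$. □

## 6 Examples of stable algorithms

### 6.1 Local policy improvement

A *sweep algorithm* of radius $R$ stores a record at each state, initialized independently of $f$. A sweep processes $s=1,\dots,N$ in order. The step at $s$ may read the outgoing transitions and the records of the states within distance $R$ of $s$ in the transition graph, and may change these records. It may also use $s$, the sweep number and $\xi$. The output at a state is determined by its final record.

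**Theorem 3** *A sweep algorithm of radius $R$ with $P$ sweeps has sensitivity at most $\mathrm e^{CP}$, where $C$ depends only on $R,K,M$. In particular, it is stable if $R$ is fixed and $P=o(\log N)$.*

*Proof* We use the increasing-path argument of Nguyen and Onak (2008). Let $\Gamma$ contain $f$ and an independent array that supplies the resampled value. Let $s_0$ be the state whose entry is resampled.

If the two outputs differ at a state $v$, there is a time-ordered chain of steps at states $s_1,\dots,s_j$ such that, in $\Gamma$,
$$\operatorname{dist}(s_0,s_1)\le R,\qquad\operatorname{dist}(s_i,s_{i+1})\le2R,\qquad\operatorname{dist}(s_j,v)\le R .$$
In a shortest chain, $s_1,\dots,s_j$ are distinct and nonconsecutive ones are more than $2R$ apart. The sequence is then determined by its set of states and its first element. Together with $s_0$ and $v$, it lies in a connected set of at most $2Rj+1$ states. By (4), the expected number of tuples $(s_0,\dots,s_j,v)$ with these geometric properties is at most $NC^j$.

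The law of $\Gamma$ is invariant under renaming the states, so all $j!$ relative orders of $s_1,\dots,s_j$ contribute equally. At most $P^j$ of them split into at most $P$ increasing runs. Since $s_0$ is uniform, the sensitivity is at most $\sum_j(CP)^j/j!\le\mathrm e^{CP}$. □

Algorithm 1 is a sweep algorithm with $P=K$ and $R=\Lambda$.

If the gain is truncated after $R$ steps, the effect of changing the action distribution at $s$ depends only on the ball of radius $R$ around $s$. Theorem 1(c) therefore applies to both improvement rules of Buchholz and Scheftelowitsch (2019, Algorithms 1 and 2), when they are run from a fixed policy for $o(\log N)$ sweeps with truncated gain. The truncation error $\gamma^R$ may be any fixed positive tolerance. Starting policies obtained by a fixed number of value iteration steps are also covered.

We do not prove that their algorithms are stable when run to termination with exact evaluation. For those versions, Theorem 1(c) says that success with probability bounded away from zero requires sensitivity $\Omega(N)$.

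### 6.2 Low-degree algorithms

Suppose that an algorithm computes a matrix $\boldsymbol X(f)\in\mathbb R^{N\times M}$ and projects each row onto the probability simplex. Assume that the entries are polynomials of degree at most $D$ in the transition probabilities, with coefficients depending on $\xi$, and that $\mathbb E\|\boldsymbol X\|^2=O(N)$ in the Frobenius norm.

The orthogonal (Hoeffding) decomposition of $\boldsymbol X$ has only terms that involve at most $D$ entries of $f$. Hence
$$\mathbb E\|\boldsymbol X(f)-\boldsymbol X(f^e)\|^2\le\frac{2D}{KMN}\,\mathbb E\|\boldsymbol X\|^2=O(D).$$
Projection does not increase distances, so the sensitivity is $O(\sqrt{ND})$. The algorithm is stable whenever $D=o(N)$.

## 7 Conclusions

For large random deterministic concurrent MDPs with a long horizon, one policy can serve order $H^2$ scenarios almost optimally. Stable algorithms can do so for order $H$ scenarios, and they obtain almost no improvement from $H^{1+\delta}$ scenarios on. In the intermediate range, a large gap between a stable heuristic and the upper bound $G^U$ is due to the heuristic, so stronger relaxations cannot close it. These asymptotic results are compatible with the experiments of Buchholz and Scheftelowitsch (2019), all of which have $K\le H$.

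**Future work** The range $cH<K<H^{1+\delta}$ remains open. It is also open whether some unstable polynomial-time algorithm succeeds for $H^{1+\delta}\le K\le cH^2$.

## Appendix A: Proof of Lemma 3

Write $I=\mathrm{KL}(\nu\|\nu')$. We have
$$\nu'-\nu=(\sqrt{\nu'}-\sqrt\nu)^2+2\sqrt\nu\,(\sqrt{\nu'}-\sqrt\nu).$$
If $\Phi$ takes values in an interval of length one, multiplying by $\Phi-\mathbb E_\nu\Phi$ and summing gives
$$|\mathbb E_\nu\Phi-\mathbb E_{\nu'}\Phi|\le I+2\sqrt{I\operatorname{Var}_\nu\Phi}. \tag{9}$$

Before rounding, $\varphi_s(x)-\bar r$ equals $\gamma(x-\bar r)+(1-\gamma)(r(s)-\bar r)$. When we square and average over $s$, the cross term vanishes. Rounding changes the square by at most $2/Q$. Therefore $\mathbb E_{\nu'}\Phi_0\le\gamma\,\mathbb E_\nu\Phi_0+H^{-2}$, and (9) yields
$$\mathbb E_\nu\Phi_0\le1/H+H\bigl(I+2\sqrt{I\operatorname{Var}_\nu\Phi_0}\bigr). \tag{10}$$
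The claim for $m=1$ follows, because the variance is at most $1/4$ and the claim is trivial for $I>1$.

The general claim is trivial for $I>1/(H\mathcal E)$. Assume $I\le1/(H\mathcal E)$. Then $HI\le\sqrt{HI}$, so by (10) it suffices to prove
$$\operatorname{Var}_\nu\Phi_0\le C_\eta'\,\mathcal EH^{\eta-1}. \tag{11}$$

**Covariances** For $A\subseteq\{1,\dots,m\}$ put $W_A=\prod_{i\in A}W_i$ and $Z(A)=\mathbb E_\nu W_A\in[0,1]$. For a partition $\tau$, let $Z(A|\tau)$ be the product of $Z(A\cap P)$ over its blocks $P$.

Let $\tau_s$ be the partition of the replicas according to the entry $e_i(s)$. Let $d_{ij}\ge d(\pi_i,\pi_j)$ be the fraction of states at which $\tau_s$ separates $i$ and $j$. Define
$$\omega(A)=Z(A)-\frac1N\sum_sZ(A|\tau_s),\qquad\omega^*(B)=\max_{\emptyset\ne A\subseteq B}|\omega(A)| .$$
Applying $\varphi_s$ changes each $W_i$ by at most $3/H$, and different entries receive independent labels in the definition of $\nu_s$. Thus
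$$\bigl|\omega(A)-(\mathbb E_\nu W_A-\mathbb E_{\nu'}W_A)\bigr|\le3|A|/H. \tag{12}$$

For a partition $\tau$ of $B$ with at least two blocks, let $d(\tau)$ be the least $d_{ij}$ with $i,j$ in different blocks. We claim that, for $|B|\le p$,
$$|Z(B)-Z(B|\tau)|\le C_p\,\omega^*(B)/d(\tau), \tag{13}$$
where $C_p$ depends only on $p$.

The claim is vacuous for $p=1$. For the induction step write $\Delta(\tau)=Z(B)-Z(B|\tau)$. For each nontrivial partition $\sigma$ of $B$, let $q_\sigma$ be the fraction of states at which $\tau_s$ induces $\sigma$, and let $q=\sum_\sigma q_\sigma$. Then
$$\omega(B)=\sum_\sigma q_\sigma\Delta(\sigma),\qquad q_\sigma\le d(\sigma),\qquad q\ge d(\tau).$$
Compare $Z(B|\sigma)$ and $Z(B|\tau)$ with the product over their common refinement. All blocks are proper subsets of $B$, so the induction hypothesis gives
$$|\Delta(\tau)-\Delta(\sigma)|\le pC_{p-1}\omega^*(B)\bigl(1/d(\tau)+1/d(\sigma)\bigr).$$
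Multiply by $q_\sigma$ and sum over the at most $p^p$ partitions. We obtain
$$q|\Delta(\tau)|\le\omega^*(B)\bigl(1+pC_{p-1}q/d(\tau)+p^{p+1}C_{p-1}\bigr).$$
Division by $q\ge d(\tau)$ proves (13).

**Variances** Let $\mathcal F_p$ be the set of coefficient families $(c_A)_{1\le|A|\le p}$ with $\sum_{A\ni i}|c_A|\le1/m$ for every $i$. These satisfy $\sum_A|c_A|\le1$, so $\Phi_c=\sum_Ac_AW_A$ takes values in an interval of length one. Let $V_p\le1$ be the supremum of $\operatorname{Var}_\nu\Phi_c$ over $\mathcal F_p$. By (9) and (12),
$$\Bigl|\sum_Ac_A\omega(A)\Bigr|\le I+2\sqrt{IV_p}+3p/H\qquad(c\in\mathcal F_p). \tag{14}$$

Expand $\operatorname{Var}_\nu\Phi_c$ into covariances. Intersecting pairs $A,A'$ contribute at most $\sum_im^{-2}=1/m$. By (13), disjoint pairs contribute at most $C_{2p}$ times
$$\sum_{A\cap A'=\emptyset}\frac{|c_Ac_{A'}|}{d(A,A')}\,\omega^*(A\cup A'), \tag{15}$$
where $d(A,A')=\min_{i\in A,j\in A'}d_{ij}$.

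In each term write $\omega^*(A\cup A')=\pm\omega(B)$ for some nonempty $B\subseteq A\cup A'$. Collecting terms turns (15) into $\sum_Bc_B'\omega(B)$. For fixed $A$,
$$\sum_{A':A'\cap A=\emptyset}\frac{|c_{A'}|}{d(A,A')}\le\sum_{i\in A}\sum_{j\ne i}\frac1{m\,d_{ij}}\le p\mathcal E .$$
An element of $B$ belongs to $A$ or to $A'$, so $\sum_{B\ni i}|c_B'|\le2p\mathcal E/m$ for every $i$. Hence $c'/(2p\mathcal E)\in\mathcal F_{2p}$, and (14) gives
$$V_p\le\frac1m+2pC_{2p}\,\mathcal E\bigl(I+2\sqrt{IV_{2p}}+6p/H\bigr).$$

Put $x=\mathcal E/H$. We have $1/m\le x$, $\mathcal EI\le x$ and $\mathcal E\sqrt I\le\sqrt x$. Therefore
$$V_p/x\le C_p''\max\bigl\{1,\sqrt{V_{2p}/x}\bigr\},$$
where $C_p''$ depends only on $p$. Choose $n$ with $2^{-n}\le\eta$. Starting from $V_{2^n}/x\le H$ and applying the last inequality $n$ times gives $V_1\le C_\eta'xH^\eta$. Since $\operatorname{Var}_\nu\Phi_0\le V_1$, this proves (11). □

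## Appendix B: Proof of Lemma 6

In this appendix the constants in $O(\cdot)$ are absolute, $T$ is large, and $N$ is large in terms of $T$.

**A family of policies** Use only actions 1 and 2 on the at least $0.99N$ free states. Greedily choose a family $\mathcal C$ of extensions of the prescription that pairwise differ in more than $N/4$ states. By Hoeffding's inequality, each choice excludes a fraction at most $\exp(-2\cdot0.245^2N)$ of all extensions. Thus $|\mathcal C|\ge\mathrm e^{N/10}$. The choice of $y$ below ensures $|\mathcal S_k\setminus R_k'|\ge0.85N$. Two members of $\mathcal C$ therefore agree on a fraction $q\le0.9$ of this set.

**A depth profile** The *depth* of a state is the time its trajectory needs to reach $R_k'$. Let $a=\lceil T^{2/3}\rceil$, and define a probability vector by
$$y_i\ \propto\ \max(i,a)^4\bigl(T-\max(i,a)\bigr)^4,\qquad0\le i<T .$$
The normalizing sum has order $T^9$. Set $y=y_0$, which has order $T^{-7/3}$.

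We ask for exactly $n_i=\lfloor y_iN'\rfloor$ states of depth $i<T-1$, with the remaining $n_{T-1}$ states at depth $T-1$. From now on $y_i$ denotes $n_i/N'$. This changes it by $o(1)$ and preserves $y_0=\dots=y_a$.

Put $y_T=0$ and $u_i=y_{i+1}/y_i-1$. Then $u_i=0$ for $i<a$. For $i\ge a$,
$$1+u_i=(1+1/i)^4\bigl(1-1/(T-i)\bigr)^4+o(1),$$
so $u_i\le O(1/a)$ and $|u_i|=O(1/i+1/(T-i))$. Consequently,
$$\sum_iy_iu_i^4=O(T^{-4}). \tag{16}$$
Let $z_i=y_i/(1-y_0)$ for $i\ge1$, and let
$$\theta_i=z_{i+1}/y_i=(1+u_i)/(1-y_0).$$
Then $\sum_iy_i\theta_i=1$ and $\sqrt{0.9}\,\max_i\theta_i\le0.96$.

**One policy** Put $n=N'-n_0$. In one scenario, a fixed policy has the required profile with probability
$$p_1=\binom n{n_1,\dots,n_{T-1}}\prod_{i\ge1}y_{i-1}^{n_i}=\mathrm e^{-nI_1+o(N)},\qquad I_1=\sum_iy_i\theta_i\log\theta_i .$$
By (16), $I_1\le\sum_iy_i(\theta_i-1)^2=O(T^{-2})$.

**Two policies** Let $p_2$ be the probability that two given members of $\mathcal C$ both have the profile in one scenario. We show that
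$$p_2\le p_1^2\exp\bigl(O(NT^{-4})\bigr). \tag{17}$$

Apply Lemma 2 on $\mathcal S_k$ with labels in $\{0,\dots,T\}^2$. States of $R_k'$ have label $(0,0)$. Elsewhere, each coordinate is one more than at the successor under the corresponding policy, capped at $T$. The pair of depths is a consistent labeling. Its empirical distribution $\mu$ has both marginals equal to $(y_i)$ and has the form
$$\mu=y_0\delta_{(0,0)}+(1-y_0)\zeta,$$
where $\zeta$ has both marginals equal to $(z_i)$. The exponent in Lemma 2 is $n\,\mathrm{KL}(\zeta\|\zeta')$, with
$$\zeta'(i+1,j+1)=q\mu(i,j)+(1-q)y_iy_j .$$
Define
$$\psi(i+1,j+1)=\theta_i\theta_j\,\zeta'(i+1,j+1)=q\theta_i\theta_j\mu(i,j)+(1-q)z_{i+1}z_{j+1},$$
and let $h=h(\zeta,\psi)$. By (1),
$$\mathrm{KL}(\zeta\|\zeta')=2I_1+\sum\zeta\log(\zeta/\psi)\ge2I_1+h^2+1-\sum\psi . \tag{18}$$

Let $t_l$ be the Euclidean norm of $\sqrt{\mu(i,j)}-\sqrt{y_iy_j}$ restricted to $i,j\ge l$. The difference $\mu(i,j)-y_iy_j$ has zero marginals, and $u_i=0$ for $i<a$. The Cauchy–Schwarz inequality and (16) give
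$$\Bigl|\sum\psi-1\Bigr|=\frac q{(1-y_0)^2}\Bigl|\sum_{i,j\ge a}\bigl(\mu(i,j)-y_iy_j\bigr)u_iu_j\Bigr|=O(t_aT^{-2}). \tag{19}$$

To bound $t_a$, note that convexity of $x\mapsto(\sqrt x-\sqrt{x_0})^2$ implies
$$\Bigl(\sqrt{\psi(i+1,j+1)}-\sqrt{z_{i+1}z_{j+1}}\Bigr)^2\le q\theta_i\theta_j\Bigl(\sqrt{\mu(i,j)}-\sqrt{y_iy_j}\Bigr)^2 .$$
For $i,j\ge1$ we have $\mu(i,j)=(1-y_0)\zeta(i,j)$ and $y_iy_j=(1-y_0)^2z_iz_j$. The triangle inequality therefore yields
$$t_{l+1}\le2y_0+h+0.96\,t_l .$$
Since $t_0\le2$, it follows that $t_a\le25(h+2y_0)+2\cdot0.96^a=O(h+T^{-2})$. Substitution in (18) and (19) gives
$$\mathrm{KL}(\zeta\|\zeta')\ge2I_1+h^2-O(hT^{-2}+T^{-4})\ge2I_1-O(T^{-4}).$$
Summing over the polynomially many possible $\mu$ proves (17).

**Loads** For a policy with the required profile, let $\phi_k(v)$ be the number of states whose trajectory to $R_k'$ contains $v$. Then $\sum_v\phi_k(v)^2$ counts the common states of all ordered pairs of trajectories. Given the depths, the successors are independent and uniform in the preceding layer.

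Pairs in which one starting state lies on the other trajectory contribute at most $2NT^2$. Any other pair can first meet at depth $j$ only if both start deeper. This has probability at most $1/n_j$, and the pair then shares $j+1$ states. With $Y_j=\sum_{i>j}y_i$, the conditional expectation is thus at most
$$2NT^2+N\sum_j(j+1)Y_j^2/y_j .$$
For $j\le T/2$ we have $1/y_j=O(T^5/\max(j,a)^4)$, so these terms sum to $O(T^5/a^2)=O(T^{11/3})$. For $j>T/2$ we have $Y_j=O(Ty_j)$, so these terms sum to $O(T^3)$.

Let $X$ be the number of policies in $\mathcal C$ that have the profile in every scenario and satisfy
$$\sum_{k,v}\phi_k(v)^2\le C_2KNT^{11/3}. \tag{20}$$
For a large absolute $C_2$, Markov's inequality gives $\mathbb EX\ge|\mathcal C|p_1^K/2$. This is at least one if $K\le c_1T^2$ and $c_1$ is small. By (17) and independence of the scenarios,
$$\mathbb P(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\exp\bigl(-O(KNT^{-4})\bigr). \tag{21}$$

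**Concentration** We use the convex distance inequality of Talagrand (1995, Sect. 4.1). For a nonempty set $\mathcal B$ in a finite product probability space, it states that
$$\mathbb P(\mathcal B)\,\mathbb P\bigl(d_c(g,\mathcal B)\ge t\bigr)\le\mathrm e^{-t^2/4},\qquad d_c(g,\mathcal B)=\sup_{\boldsymbol x\ge0,\ \|\boldsymbol x\|_2\le1}\ \min_{g'\in\mathcal B}\sum_{e:g(e)\ne g'(e)}\boldsymbol x(e).$$

Let $\mathcal B$ be the set of arrays for which the conclusion of the lemma fails, and assume it is nonempty. Suppose that $X>0$ at $g$, with witness $\pi$. Give entry $(k,s,\pi(s))$ the weight $\phi_k(s)$, and give all other entries weight zero.

For any $g'\in\mathcal B$, more than $\varepsilon KN$ of the $g$-trajectories of $\pi$ must use an entry on which $g$ and $g'$ differ. These entries therefore have total weight at least $\varepsilon KN$. By (20),
$$d_c(g,\mathcal B)^2\ge\frac{\varepsilon^2KN}{C_2T^{11/3}} .$$
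Together with (21), this gives
$$\mathbb P(\mathcal B)\le\exp\Bigl(KN\Bigl(O(T^{-4})-\frac{\varepsilon^2}{4C_2}T^{-11/3}\Bigr)\Bigr).$$
For $T\ge T_0(\varepsilon)$ the right-hand side tends to zero, uniformly in the sets and the prescription. □
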